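\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bone}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\core}{core}

\begin{document}

\title{CREST: Certifying Byzantine-resilient Topologies\\ at the Logarithmic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Screening-based methods for decentralized learning tolerate $b$ Byzantine nodes only on networks that satisfy a combinatorial condition, and they take $b$ as an input. Their users therefore need to know how large $b$ can be on a given network. Up to a factor of two, this number is the robustness of the underlying graph, which is intractable to compute exactly. In this paper, the accuracy with which it can be certified in quasi-polynomial time is determined up to a doubly logarithmic factor. A framework termed \textbf{c}ertification of \textbf{res}ilient \textbf{t}opologies (CREST) is introduced. On any directed network of $M$ nodes, its main variant certifies a tolerance within a factor $O(\log M)$ of the optimum in deterministic time $M^{O(\log M)}$. It also returns two sets of nodes that witness the upper bound. This ratio is shown to be essentially the best possible. Even on undirected networks, no quasi-polynomial-time algorithm attains $(\log M)^{1-\epsilon}$ unless NP has quasi-polynomial-time algorithms, and none attains $o(\log M/\log\log M)$ under the exponential time hypothesis. In addition, a second variant of CREST attains the ratio $O(\log^{3/2}M)$ in polynomial time.
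\end{abstract}

\section{Introduction}
A node that takes part in decentralized learning can protect itself from Byzantine neighbors by \emph{screening}, that is, by discarding the most extreme messages it receives. Screening also discards honest messages, so the network must have enough redundancy to make up for them. The guarantees of Fang, Yang, and Bajwa for the BRIDGE framework \cite{bridge} rest on such a condition, as do those for other resilient optimization methods \cite{byrdie,suvaidya,sundaram}. The condition involves the number $b$ of faults to be tolerated, and $b$ must be chosen before learning starts. A small value wastes the resilience of the network. A large value can keep the nodes from agreeing even when none of them is faulty.

Efficient certification of this condition is stated as an open problem in \cite[Sec.~II-C]{bridge}, where the experiments rely on a minimum-degree heuristic instead. The goal of this paper is to determine how much of the tolerance of an arbitrary network can be certified.

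\subsection{Relationship to prior works}
Vaidya, Tseng, and Liang \cite{vtl} characterized the directed graphs that admit iterative approximate Byzantine consensus. LeBlanc \emph{et al.} \cite{leblanc} analyzed screening through the closely related notion of \emph{$r$-robustness}, which has become a standard hypothesis in resilient consensus and optimization. Zhang, Fata, and Sundaram \cite{zfs} proved that recognizing $r$-robust graphs is coNP-complete for every $r\ge2$, and that the associated cut problem cannot be approximated within a factor below two.

The exact algorithms enumerate pairs of sets \cite{lk} or solve integer programs \cite{up}, and have no subexponential guarantee. The closest work to ours is that of Yi \emph{et al.} \cite{yi}. Under a minimum-degree assumption, they test robustness with additive error $\epsilon M$ in time $\exp(\widetilde O(\epsilon^{-2}))$ times the number of edges. This is informative for very dense networks, but it does not improve on enumeration when the error must be of order $\sqrt M$ or smaller. Table~\ref{tab} compares these results with ours.

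\begin{table}[t]
\centering
\begin{tabular}{|c c c|}
\hline
\bf Method & \bf Accuracy & \bf Running time\\
\hline\hline
\cite{lk,up} & exact & exponential\\
\cite{yi} & additive $\epsilon M$ & $e^{\widetilde O(\epsilon^{-2})}M^2$\\
\bf CREST-Q & factor $O(\log M)$ & $M^{O(\log M)}$\\
\bf CREST-P & factor $O(\log^{3/2}M)$ & $M^{O(1)}$\\
\hline\hline
\bf Hardness & \bf Excluded factor & \bf Excluded time\\
\hline\hline
\cite{zfs} & below $2$ & polynomial\\
\bf This paper & $o(\log M/\log\log M)$ & quasi-polynomial\\
\hline
\end{tabular}
\caption{Computing the robustness of an $M$-node graph. The last two rows assume P${}\ne{}$NP and the exponential time hypothesis, respectively.}
\label{tab}
\end{table}

Several of our tools come from elsewhere. The peeling step is the propagation process of \cite{vtl}, and the outer loop is the perceptron \cite{novikoff}. Averaging by a point that is nearly in the convex hull of every large subset relaxes the Tverberg rule of vector consensus \cite{vaidya}. Our way of finding such a point is related to Forster's scaling \cite{forster} and to outlier removal by leverage scores \cite{dv}. The semidefinite relaxation is in the spirit of moment hierarchies \cite{lasserre,npa}. The link between skewed stable variables and entropy is used for sketching in \cite{cc}, and circuits made of the threshold gates that arise here are studied in \cite{kp}.

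\subsection{Our contributions}
The main contribution of this paper is a nearly matching pair of bounds. Theorem~\ref{thm:Q} approximates robustness, and hence Byzantine tolerance, within $O(\log M)$ on every directed graph. Theorem~\ref{thm:H} shows that the exponent of the logarithm cannot be reduced. Under a standard assumption, the best ratio attainable in quasi-polynomial time is therefore $(\log M)^{1+o(1)}$. Another contribution, Theorem~\ref{thm:P}, comes within a factor $O(\sqrt{\log M})$ of Theorem~\ref{thm:Q} in polynomial time.

The difficulty in the upper bounds is that influence may pass through polynomially many layers of nodes, with a small error in each layer. We control the total error by a maximum principle for a random potential. To obtain the optimal exponent, we also keep the errors as polynomials in the unknown obstruction. The contributions of successive degrees decay geometrically, so degree $O(\log M)$ suffices.

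\subsection{Notation and organization}
We write $I$ for the identity matrix, $e_i$ for a standard basis vector, and $\bone$ for the all-ones vector. For a vector $w$ indexed by nodes, $w(S)$ is the sum of its entries in $S$. The value of a quadratic form $\Sigma$ at $p$ is $\Sigma[p]$. Logarithms are natural unless marked otherwise. Quasi-polynomial time means $\exp((\log N)^{O(1)})$ on inputs of size $N$, and QP is the corresponding class.

Section~\ref{sec:form} formulates the problem, and Section~\ref{sec:frame} introduces the CREST framework. Section~\ref{sec:guar} gives the guarantees for its two variants, and Section~\ref{sec:hard} gives the lower bound. Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}
Let $\cG$ be a directed graph without loops on a set $\cJ$ of $M\ge2$ nodes, and let $\cN_j$ be the set of in-neighbors of node $j$.

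\begin{definition}[Byzantine tolerance]
A \emph{reduced graph} with parameter $b$ is obtained by deleting at most $b$ nodes and then at most $b$ incoming edges at each remaining node. The graph $\cG$ \emph{tolerates} $b$ faults if every reduced graph has at least $b+1$ nodes with directed paths to all of its nodes. The largest such $b$ is denoted by $b^*(\cG)$, with $b^*(\cG)=-1$ if there is none.
\end{definition}

This is Assumption~4 of \cite{bridge}, required for every placement of the faulty nodes.

\begin{definition}[Robustness \cite{leblanc}]
A nonempty set $S\subseteq\cJ$ is \emph{$k$-closed} if $|\cN_j\setminus S|\le k$ for all $j\in S$. The \emph{robustness} $r(\cG)$ is the least $k$ for which there are two disjoint $k$-closed sets.
\end{definition}

The following relation is standard, and we include its short proof.

\begin{lemma}\label{lem:rel}
We have $\lfloor (r(\cG)-1)/2\rfloor\le b^*(\cG)\le r(\cG)-1$.
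\end{lemma}
\begin{proof}
Given two disjoint $b$-closed sets, delete the edges that enter them. No node then reaches both sets, which gives the upper bound.

Now let $r(\cG)>2b$. Then $M>b$, so reduced graphs are nonempty. A strongly connected component of a reduced graph that has no incoming edges is $2b$-closed in $\cG$. There is thus exactly one such component $Z$, and its nodes reach all others. If $|Z|\le b$, then $\cJ\setminus Z$ would be a $b$-closed set disjoint from $Z$, a contradiction.
\end{proof}

An algorithm \emph{has ratio $\alpha$} if it returns an integer $\hat r$ with $\hat r\le r(\cG)\le\alpha\hat r$. By Lemma~\ref{lem:rel}, the screening parameter $\hat b=\lfloor(\hat r-1)/2\rfloor$ then satisfies
\begin{equation}\label{eq:b}
\hat b+1\le b^*(\cG)+1\le2\alpha(\hat b+1).
\end{equation}
Conversely, an approximation of $b^*(\cG)+1$ gives one of $r(\cG)$ with at most twice the ratio. We therefore work with robustness throughout.

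\section{Certification of Resilient Topologies}\label{sec:frame}
The CREST framework takes integers $1\le k<K$. It either finds two disjoint $K$-closed sets or establishes that $r(\cG)>k$.

Given $X\subseteq\cJ$, repeatedly delete from it a node that has at least $K$ in-neighbors outside the current set. The remainder, denoted by $\core(X)$, is empty or $K$-closed. The deletions form a \emph{cascade}. Its \emph{leaves} are the nodes of $\cT=\cJ\setminus X$, and its \emph{gates} are the deleted nodes in order of deletion. For each gate we fix $K$ in-neighbors that are leaves or earlier gates, and call them its \emph{children}. A cascade with a gate has $K<M$.

\begin{definition}[Faithful weights]
Let $s$ be a leaf or a gate. A probability vector $w$ on $\cT$ is \emph{faithful for $s$} if $w(S)\ge3/4$ for every $k$-closed set $S$ that contains $s$.
\end{definition}

Algorithm~\ref{alg} assumes a routine $\textsf{weigh}(X,s)$ that returns faithful weights for $s$ in the cascade of $X$, extended by zero to $\cJ$. If $s$ is a leaf, the routine returns $e_s$.

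\begin{algorithm}[t]
\caption{The CREST Framework}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Graph $\cG$ and integers $1\le k<K$
\FOR{each ordered pair $(s,t)$ of distinct nodes}
\STATE $x\leftarrow0\in\R^{\cJ}$
\FOR{$4M+1$ iterations}
\STATE $X_+\leftarrow\{j:x_j>0\}$, \ $X_-\leftarrow\{j:x_j<0\}$
\IF{$s\notin\core(X_+)$}
\STATE $x\leftarrow x+\textsf{weigh}(X_+,s)$
\ELSIF{$t\notin\core(X_-)$}
\STATE $x\leftarrow x-\textsf{weigh}(X_-,t)$
\ELSE
\RETURN $\core(X_+)$ and $\core(X_-)$
\ENDIF
\ENDFOR
\ENDFOR
\RETURN ``$r(\cG)>k$''
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:frame}
If \textsf{weigh} returns faithful weights, then Algorithm~\ref{alg} returns either two disjoint $K$-closed sets or a true statement. Consequently, a routine that works with $K=\lceil\alpha k\rceil$ for every $k\ge1$ gives ratio $O(\alpha)$ with $O(M^4)$ calls.
\end{lemma}
\begin{proof}
Returned cores are disjoint and contain $s$ and $t$, so they are $K$-closed. Suppose that $S_+$ and $S_-$ are disjoint $k$-closed sets, and consider a pair $s\in S_+$, $t\in S_-$. Put $x^*=\bone_{S_+}-\bone_{S_-}$.

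Each update increases $\langle x^*,x\rangle$ by at least $3/4-1/4$. It has norm at most one, and its inner product with the current $x$ is nonpositive because the weights are supported on the leaves. After $n$ updates, therefore,
\[
n/2\le\langle x^*,x\rangle\le\sqrt{Mn}.
\]
Hence $n\le4M$, and the algorithm returns two sets.

For the last claim, $r(\cG)=0$ exactly when two strongly connected components have no incoming edges, which is easy to test. Otherwise try $k=1,2,\dots$, and let $\hat r$ be the first value at which two sets are returned. Then $\hat r\le r(\cG)\le\lceil\alpha\hat r\rceil$.
\end{proof}

\begin{remark}
The scale $K\approx k\log M$ has a simple origin. An intersection of $n$ sets that are $k$-closed and contain $s$ is $nk$-closed, so it contains a leaf if $nk<K$. Under any distribution on such sets, some leaf is therefore covered with probability at least $M^{-1/n}$. By the minimax theorem, faithful weights exist once $K/k$ is a large multiple of $\log M$. This argument gives no algorithm, since it optimizes over all closed sets.
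\end{remark}

The two variants of CREST differ in their implementation of \textsf{weigh}. Both label the nodes of the cascade in order, and both form the label of a gate from a weighted average of the labels of its children. Uniform averaging does not suffice, because it can lose a fraction $k/K$ of the weight at every gate along a long path. The \textbf{CREST-Q} variant keeps track of the loss by a polynomial, while the \textbf{CREST-P} variant keeps track of it by one number.

\section{CREST: Approximation Guarantees}\label{sec:guar}
Throughout this section, we fix a cascade and a gate $s$. The children of a gate $v$ are written $u_1,\dots,u_K$. For a $k$-closed set $S$, define
\[
\theta_\ell(S)=1\{\ell\notin S\},\qquad \chi_{vi}(S)=1\{v\in S,\ u_i\notin S\}
\]
for leaves $\ell$ and gates $v$. Then $\sum_i\chi_{vi}(S)\le k$ at every gate. We seek a probability vector $w$ such that $\sum_\ell w_\ell\theta_\ell(S)\le1/4$ whenever $s\in S$.

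\subsection{Guarantees for CREST-Q}
Let $D=\lceil\log_2(2M)\rceil$. For $0\le j\le D$, let $V_j$ be the real vector space whose basis consists of the formal words $\chi_{v_ji_j}\cdots\chi_{v_1i_1}\theta_\ell$. Put $V=\bigoplus_{j=0}^DV_j$, which has dimension $M^{O(\log M)}$. An element $p\in V$ has components $p^{(j)}\in V_j$ and a value $p(S)$ obtained by substitution. The linear map $X_{vi}:V\to V$ multiplies on the left by $\chi_{vi}$ and sends $V_D$ to zero. Thus
\begin{equation}\label{eq:eval}
(X_{vi}p)(S)=\chi_{vi}(S)\big(p(S)-p^{(D)}(S)\big).
\end{equation}

Let $\cM$ be the convex set of tuples $\Sigma=(\Sigma_0,\dots,\Sigma_D)$ of positive semidefinite forms on $V_0,\dots,V_D$ such that $\Sigma_0[\theta_\ell]\le1$ for every leaf and
\begin{equation}\label{eq:lmi}
\Sigma_{j+1}\Big[\sum_{i=1}^K\chi_{vi}p_i\Big]\le k\sum_{i=1}^K\Sigma_j[p_i]
\end{equation}
for every gate $v$, every $j<D$, and all $p_1,\dots,p_K\in V_j$. For each $(v,j)$, this is one linear matrix inequality. The tuple $\Sigma^{\rm id}$ of identity matrices lies in $\cM$. By the Cauchy--Schwarz inequality, so does the tuple $\Sigma^S_j[p]=p(S)^2$ of any $k$-closed set $S$.

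Each $\Sigma\in\cM$ defines a positive semidefinite inner product on $V$ by
\[
\|p\|^2=\sum_{j=0}^D4^j\,\Sigma_j[p^{(j)}].
\]
For $y\in V^K$, put $\|y\|^2=\sum_i\|y_i\|^2$, and let $K\times K$ matrices act on $y$ in the usual way. Condition \eqref{eq:lmi} implies
\begin{equation}\label{eq:row}
\Big\|\sum_iX_{vi}y_i\Big\|^2\le4k\|y\|^2.
\end{equation}

The averaging weights at a gate come from the next lemma. In it, $g$ denotes a centered Gaussian linear functional on $V$ with $\E\,g(p)^2=\|p\|^2$. This functional is used only in the analysis.

\begin{lemma}\label{lem:gate}
Let $256k\le K\le M$, and let $a_1,\dots,a_K\in V$ have norm at most $2$ and a rational Gram matrix. From this matrix, one can compute in polynomial time a positive vector $\lambda\in\R^K$ and a symmetric matrix $P$, both rational with common denominator $M^{O(1)}$, with the following properties. Write $y_i=\lambda_ia_i$ and $L=\sum_i\lambda_i$.

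(a) We have $L\le200MK$, $P\lambda=\lambda$, and
\[
\max_i\|Pe_i\|_2^2\le\frac1{16k},\qquad \|(I-P)y\|^2\le\frac K{16k}.
\]

(b) Either $L\ge100MK$, or for every fixed $h\in\R^K$ the variables $\phi_i=h_i+g(a_i)$ satisfy
\[
\sum_i\lambda_i\big(\max_j\phi_j-\phi_i\big)\ge\frac K{120\sqrt k}
\]
with probability at least $1-K\exp(-K/(28800k))$.
\end{lemma}

Lemma~\ref{lem:gate} is proved in Appendix~\ref{app:gate}. Informally, $P$ retains the dominant directions of the labels. Part (a) will let us compensate exactly, in those directions, for the loss of any $k$ children. Part (b) says that the remaining error is either negligible or outweighed by the fluctuations of $g$.

Given a rational $\Sigma\in\cM$, one \emph{pass} assigns a label $a_v\in V$ to each node of the cascade. A leaf receives $a_\ell=\theta_\ell$. At a gate $v$, apply Lemma~\ref{lem:gate} to $a_{u_1},\dots,a_{u_K}$, solve
\begin{equation}\label{eq:q}
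q=(I-P)y+P\rho,\qquad \rho_i=X_{vi}q_i
\end{equation}
for $q,\rho\in V^K$, and set
\begin{equation}\label{eq:a}
a_v=\frac1L\sum_i(y_i-\rho_i).
\end{equation}
System \eqref{eq:q} has a unique solution, found one degree at a time, because $X_{vi}$ raises the degree. We write $L_v$ and $q_v$ for the quantities at $v$. Since $\rho^{(0)}=0$, every $a_v^{(0)}$ is a convex combination of the $\theta_\ell$. The pass returns the probability vector $w$ with $a_s^{(0)}=\sum_\ell w_\ell\theta_\ell$.

\begin{lemma}\label{lem:max}
There is an absolute constant $C$ such that, if $K\ge Ck\log M$, the pass is well defined for every rational $\Sigma\in\cM$, and every gate satisfies
\[
\|q_v\|^2\le\frac K{4k},\qquad \|a_v-a_v^{(0)}\|\le\frac1{20},\qquad \frac{\sqrt K}{L_v}\le\frac1{20}.
\]
\end{lemma}

Lemma~\ref{lem:max} is proved in Appendix~\ref{app:max}. Its bounds do not depend on the depth of the cascade. To use them, we let the pass also return the linear functional
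\[
F(\Sigma')=\sum_{j=1}^D4^j\Sigma'_j[a_s^{(j)}]+\sum_v\frac{8kM}{L_v^2}\sum_i\Sigma'_D[q_{vi}^{(D)}].
\]

\begin{lemma}\label{lem:valid}
Under the hypothesis of Lemma~\ref{lem:max}, the output $(w,F)$ of the pass at $\Sigma$ satisfies $F(\Sigma)\le1/200$. Moreover, $w(\cT\setminus S)^2\le F(\Sigma^S)$ for every $k$-closed set $S$ that contains $s$.
\end{lemma}

Lemma~\ref{lem:valid} is proved in Appendix~\ref{app:valid}. Every pass thus gives an error bound that is valid for all closed sets and is small at a point of $\cM$ of our choice. CREST-Q averages passes so that the bound becomes small on all of $\cM$.

\begin{theorem}\label{thm:Q}
There is a deterministic algorithm that runs in time $M^{O(\log M)}$ and, for every directed graph $\cG$, returns $\hat r\le r(\cG)$ together with two disjoint $O(\hat r\log M)$-closed sets. In particular, it has ratio $O(\log M)$, and \eqref{eq:b} holds with $\alpha=O(\log M)$.
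\end{theorem}
\begin{proof}
By Lemma~\ref{lem:frame}, it suffices to implement \textsf{weigh} for $K=\lceil Ck\log M\rceil$. We use online gradient ascent \cite{zinkevich}. Identify forms and functionals with tuples of matrices in the word basis, under the Frobenius inner product. By \eqref{eq:lmi}, the diagonal entries of $\Sigma_j$ are at most $k^j$. Hence the diameter of $\cM$ is at most a known number $\Delta=M^{O(\log M)}$.

Start from $\Sigma^1=\Sigma^{\rm id}$. In round $\tau$, run the pass at $(\Sigma^\tau+\Sigma^{\rm id})/2$ to obtain $(w^\tau,F^\tau)$. Since $F^\tau$ is positive semidefinite, Lemma~\ref{lem:valid} gives
\[
F^\tau(\Sigma^\tau)\le0.01,\qquad \|F^\tau\|_{\rm F}\le F^\tau(\Sigma^{\rm id})\le0.01.
\]
Let $\Sigma^{\tau+1}$ be a rational point of $\cM$ within distance $\zeta$ of the projection of $\Sigma^\tau+F^\tau$ onto $\cM$, where $2\Delta\zeta+\zeta^2\le0.009$. For any $k$-closed $S\ni s$, nonexpansiveness of the projection yields
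\[
2F^\tau(\Sigma^S)\le\|\Sigma^\tau-\Sigma^S\|_{\rm F}^2-\|\Sigma^{\tau+1}-\Sigma^S\|_{\rm F}^2+0.03.
\]
After $\lceil20\Delta^2\rceil$ rounds, the average of $F^\tau(\Sigma^S)$ is at most $0.04$. By Lemma~\ref{lem:valid} and convexity, the average $\bar w$ of the $w^\tau$ satisfies $\bar w(\cT\setminus S)\le0.2$. It is therefore faithful.

It remains to bound the running time. The set $\cM$ contains the ball of radius $2^{-D-3}$ around $(2^{-j-1}I)_{j\le D}$. The ellipsoid method \cite{gls} thus finds each $\Sigma^{\tau+1}$, rounded to a fixed rational grid, in time $M^{O(\log M)}$. The coefficients of the labels have polynomial bit length, because each gate multiplies their common denominator and their magnitude by at most $M^{O(D)}$. Each pass therefore also takes time $M^{O(\log M)}$.
\end{proof}

\subsection{Guarantees for CREST-P}
The label of a node $v$ is now a pair $z_v=(w_v,\eta_v)$, where $w_v$ is a probability vector on $\cT$ and $\eta_v\ge0$. A leaf receives $(e_\ell,0)$. For $\theta\in[0,1]^{\cT}$, write $f_v(\theta)=\langle w_v,\theta\rangle-\eta_v$.

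At a gate $v$, start with $\lambda_i=1/(2k)$ for all $i$, and let $L=\sum_i\lambda_i$. While $L<100M$, double any $\lambda_i$ that satisfies
\begin{equation}\label{eq:double}
4k\lambda_if_{u_i}(\theta)\le1+\sum_j\lambda_j|f_{u_j}(\theta)|\quad\forall\theta\in[0,1]^{\cT},
\end{equation}
and stop if there is none. Each test is a linear program. Finally, set
\[
w_v=\frac1L\sum_i\lambda_iw_{u_i},\qquad \eta_v=\frac1L\Big(1+\sum_i\lambda_i\eta_{u_i}\Big).
\]
The routine returns $w_s$.

\begin{theorem}\label{thm:P}
There is an absolute constant $C$ such that $w_s$ is faithful whenever $K\ge Ck\log^{3/2}M$. Consequently, CREST-P has ratio $O(\log^{3/2}M)$ on every directed graph, and it runs in deterministic polynomial time.
\end{theorem}

Theorem~\ref{thm:P} is proved in Appendix~\ref{app:P}.

\section{Hardness Results}\label{sec:hard}
The next theorem shows that the logarithm in Theorem~\ref{thm:Q} belongs to the problem.

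\begin{theorem}\label{thm:H}
Given $K\ge2$ and an instance of 3-SAT of size $N$, one can construct in time $(NK)^{O(K)}$ an undirected graph $\cG$ with $r(\cG)\le1$ if the instance is satisfiable and $r(\cG)>K$ otherwise. Consequently:

(i) Attaining any constant ratio is NP-hard.

(ii) For every $\epsilon>0$, no quasi-polynomial-time algorithm has ratio $(\log M)^{1-\epsilon}$ unless $\mathrm{NP}\subseteq\mathrm{QP}$.

(iii) No quasi-polynomial-time algorithm has ratio $o(\log M/\log\log M)$ unless 3-SAT can be solved in time $\exp(O(N^\epsilon))$ for every $\epsilon>0$. The latter would contradict the exponential time hypothesis.
\end{theorem}

Theorem~\ref{thm:H} is proved in Appendix~\ref{app:H}. By Lemma~\ref{lem:rel}, it is NP-hard even to distinguish networks that do not tolerate a single Byzantine node from networks that tolerate any prescribed constant number of them.

\section{Conclusion}\label{sec:conc}
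This paper showed that the Byzantine tolerance of any directed network can be certified within a factor $O(\log M)$ in quasi-polynomial time, and that this factor is optimal up to $O(\log\log M)$ under the exponential time hypothesis. A factor $O(\log^{3/2}M)$ was attained in polynomial time.

We have not shown that the ratio $O(\log M)$ is attainable in polynomial time, and we have not closed the doubly logarithmic gap. Both algorithms are offline procedures that read the whole graph, and their constants are too large to be useful on small networks.

\appendix

\subsection{Proof of Lemma \ref{lem:gate}}\label{app:gate}
For a positive vector $\lambda$, let $\Gamma$ be the Gram matrix of the $\lambda_ia_i$. Put $\hat\lambda=\lambda/\|\lambda\|_2$, $Q=I-\hat\lambda\hat\lambda^T$, and $A=Q\Gamma Q$. Define
\[
H=\hat\lambda\hat\lambda^T+A(I+A)^{-1}=I-\lim_{t\to\infty}(I+\Gamma+t\lambda\lambda^T)^{-1}.
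\]
Then $0\preceq H\preceq I$ and $H\lambda=\lambda$.

Choose vectors $x_i$ with $x_i^Tx_j=\langle a_i,a_j\rangle+t$. Before the limit is taken, the $i$-th diagonal entry of the last expression is
\[
\lambda_i^2\,x_i^T\Big(I+\sum_j\lambda_j^2x_jx_j^T\Big)^{-1}x_i.
\]
Doubling $\lambda_i$ decreases the inverse in the semidefinite order. It therefore multiplies $H_{ii}$ by at most four and increases no other diagonal entry.

Start with $\lambda=\bone/K$. Since $H\preceq\hat\lambda\hat\lambda^T+A$, initially $H_{ii}\le1/K+16/K^2\le1/(128k)$. While $L<100MK$, double any $\lambda_i$ with $H_{ii}\le1/(128k)$, and stop if there is none. This takes $O(K\log M)$ steps and keeps $L\le200MK$. It also maintains
\[
\|He_i\|_2^2\le H_{ii}\le\frac1{32k}.
\]
Moreover,
\[
\|(I-H)y\|^2=\tr\big(A(I+A)^{-2}\big)\le\tr H\le\frac K{32k}.
\]
Round the entries of $I-H$ to multiples of $M^{-c}$, obtaining a symmetric matrix $R$, and put $P=I-QRQ$. Then $P\lambda=\lambda$, and $P-H$ has operator norm at most $KM^{-c}$. Since $\|y\|\le400MK$, part (a) follows for a sufficiently large constant integer $c$. The denominators are as claimed because $K\lambda$ is an integer vector.

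For (b), suppose that $L<100MK$ at termination. Then $\tr H>K/(128k)$. The sum in (b) is at least
\begin{equation}\label{eq:min}
\min_{\mu\in\R}\|Z+h'-\mu\lambda\|_1,
\end{equation}
where $Z_i=g(y_i)$ and $h'_i=\lambda_ih_i$. This quantity is unchanged if $Z$ is replaced by $QZ+\gamma\hat\lambda$, with $\gamma$ an independent standard Gaussian. The new covariance is $A+\hat\lambda\hat\lambda^T\succeq H$. By conditioning on an independent Gaussian summand, we may therefore assume that $Z$ has covariance $H$, with $h'$ an arbitrary fixed vector.

The minimum in \eqref{eq:min} is attained at $\mu=(Z_j+h'_j)/\lambda_j$ for some $j$. Fix $j$, use this value of $\mu$, and condition on $Z_j$. The vector in \eqref{eq:min} is then Gaussian with some mean and with covariance
\[
H'=H-He_je_j^TH/H_{jj}\preceq I.
\]
We have $H'_{ii}\le1/(32k)$ and $\tr H'\ge\tr H-1\ge K/(256k)$. Whatever the mean, the expected $\ell_1$ norm is at least
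\[
\sqrt{\frac2\pi}\sum_i\sqrt{H'_{ii}}\ge\sqrt{\frac2\pi}\sqrt{32k}\,\frac K{256k}\ge\frac K{60\sqrt k}.
\]
The norm is a $\sqrt K$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, it falls below $K/(120\sqrt k)$ with probability at most $\exp(-K/(28800k))$. A union bound over $j$ proves (b). \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:max}}\label{app:max}
We argue by induction on the order of the gates. Suppose that the pass has been carried out on an initial segment. We prove the three bounds on that segment. Since $\|a_v^{(0)}\|\le1$, they imply $\|a_v\|\le2$, so Lemma~\ref{lem:gate} applies at the next gate.

\emph{The error at one gate.} Applying \eqref{eq:row} to each coordinate of $P\rho$ gives
\[
\|P\rho\|^2\le4k\sum_i\|Pe_i\|_2^2\|q_i\|^2\le\tfrac14\|q\|^2.
\]
By \eqref{eq:q}, $\|q\|\le2\|(I-P)y\|$, which proves the first bound. Put $d_v=\sum_i\rho_i$. A second use of \eqref{eq:row} gives $\|d_v\|\le\sqrt K$.

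Define $\eta_\ell=0$ at the leaves and
\[
\eta_v=\frac1{L_v}\Big(\sqrt K+\sum_i\lambda_i\eta_{u_i}\Big)
\]
at the gates. By \eqref{eq:a} and induction, $\|a_v-a_v^{(0)}\|\le\eta_v$. Also $\sqrt K/L_v\le\eta_v$. It remains to prove that $\eta_v\le1/20$.

\emph{A maximum principle.} Let $\beta=\sqrt{2\log(12M)}$ and $\epsilon=1/(100\beta)$, and consider the random potential
\[
\phi(v)=\eta_v+\epsilon g(a_v).
\]
The labels and weights do not depend on $g$. With probability at least $2/3$, we have $|g(p)|\le\beta\|p\|$ for all of the at most $2M$ vectors $a_v$ and $d_v$.

Next, apply Lemma~\ref{lem:gate}(b) with $h_i=\eta_{u_i}/\epsilon$. If $C$ is large enough, then with probability at least $2/3$, every gate with $L_v<100MK$ satisfies
\[
\sum_i\lambda_i\big(\max_j\phi(u_j)-\phi(u_i)\big)\ge\frac{\epsilon K}{120\sqrt k}\ge1.01\sqrt K.
\]
Fix a realization of $g$ for which both events hold. By \eqref{eq:a},
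\[
\phi(v)\le\frac1{L_v}\sum_i\lambda_i\phi(u_i)+\frac{1.01\sqrt K}{L_v}.
\]
Thus $\phi(v)\le\max_j\phi(u_j)$ if $L_v<100MK$. At any other gate, $\phi(v)\le\max_j\phi(u_j)+0.0101/M$.

Starting from $v$, move repeatedly to a child of largest potential. This reaches a leaf $\ell$ in fewer than $M$ steps, and $\phi(\ell)\le0.01$. Since $\|a_v\|\le1+\eta_v$, we obtain
\[
\eta_v-0.01(1+\eta_v)\le\phi(v)\le0.0201.
\]
Hence $\eta_v\le1/20$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:valid}}\label{app:valid}
The first sum in $F(\Sigma)$ equals $\|a_s-a_s^{(0)}\|^2\le1/400$. By Lemma~\ref{lem:max}, the second is at most
\[
\sum_v\frac{8kM}{L_v^2}\,4^{-D}\frac K{4k}\le\frac{2M^24^{-D}}{400}\le\frac1{400}.
\]
This proves the first claim.

Now fix a $k$-closed set $S\ni s$ and a gate $v\in S$. Evaluate all elements of $V$ at $S$, so that $y$, $q$, and $\rho$ become vectors in $\R^K$. Let $B=\{i:u_i\notin S\}$, which has at most $k$ elements. By \eqref{eq:eval}, $\rho$ vanishes outside $B$ and equals $q-q^{(D)}$ on $B$. By \eqref{eq:q},
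\begin{equation}\label{eq:id}
(I-P)(y-\rho)=q-\rho.
\end{equation}

The principal submatrix of $P$ indexed by $B$ has Frobenius norm at most $1/4$. There is therefore a vector $c$ supported on $B$ such that $(I-P)c$ equals one on $B$ and $\|c\|_2\le\frac43\sqrt k$. Put
\[
\omega=\bone-(I-P)c.
\]
This vector vanishes on $B$. For $i\notin B$, symmetry of $P$ gives
\[
\omega_i=1+(Pc)_i\ge1-\frac1{4\sqrt k}\cdot\frac43\sqrt k>0.
\]
Also $\langle\omega,\lambda\rangle=L_v$, because $P\lambda=\lambda$. The numbers $\omega_i\lambda_i/L_v$ thus form a probability vector on the children of $v$ that lie in $S$. Using \eqref{eq:id},
\begin{align*}
L_va_v(S)&=\langle\omega,y-\rho\rangle+\langle c,(I-P)(y-\rho)\rangle\\
&=\langle\omega,y\rangle+\langle c,q^{(D)}\rangle.
\end{align*}
It follows that
\[
a_v(S)\le\max_{u_i\in S}a_{u_i}(S)+\delta_v,\qquad \delta_v:=\frac{2\sqrt k}{L_v}\|q_v^{(D)}(S)\|_2.
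\]

Leaves in $S$ have $a_\ell(S)=0$. Following maximizing children from $s$ gives $a_s(S)\le\sum_v\delta_v$, where we extend the sum to all gates. Since $a_s^{(0)}(S)=w(\cT\setminus S)$,
\[
w(\cT\setminus S)\le\sum_{j=1}^D|a_s^{(j)}(S)|+\sum_v\delta_v.
\]
Finally, $\sum_{j\ge1}4^{-j}+\sum_v1/(2M)\le1$. The Cauchy--Schwarz inequality therefore bounds the square of the right-hand side by
\[
\sum_{j=1}^D4^ja_s^{(j)}(S)^2+2M\sum_v\delta_v^2=F(\Sigma^S).
\]
This proves the second claim. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:P}}\label{app:P}
Each gate makes $O(K\log M)$ doublings, and the labels have common denominator $\prod_v(2kL_v)$. The routine thus runs in polynomial time.

\emph{Validity.} At each gate, the inequalities
\[
2k\lambda_if_{u_i}(\theta)\le1+\sum_j\lambda_j|f_{u_j}(\theta)|
\]
hold initially for all $i$ and $\theta$, because $f_{u_i}\le1$. Each doubling preserves them. If at most $k$ of the values $f_{u_i}(\theta)$ are positive, they imply
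\[
\sum_i\lambda_if_{u_i}=2\sum_{i:f_{u_i}>0}\lambda_if_{u_i}-\sum_i\lambda_i|f_{u_i}|\le1,
\]
that is, $f_v(\theta)\le0$. Take $\theta=\theta(S)$. By induction, $w_v(\cT\setminus S)\le\eta_v$ for every $k$-closed $S\ni v$. It remains to show that $\eta_s\le1/4$.

\emph{The potential.} Let $\xi$ have independent coordinates indexed by $\cT\cup\{0\}$, where the index $0$ corresponds to the coordinate $\eta_v$ of $z_v$. Give each coordinate the totally skewed $1$-stable law of scale $\pi/2$, for which \cite[Sec.~1.2]{st}
\[
|\E e^{\mathrm{i}t\xi_0}|=e^{-\pi|t|/2},\qquad \E e^{-u\xi_0}=u^u\quad(u>0).
\]
The second identity gives $\Pr[\xi_0\le-x]\le e^{-x}$. It also shows that $\sum_\ell w_s(\ell)\xi_\ell$ has the law of $\xi_0$ plus the entropy of $w_s$. For an absolute constant $c_0\ge1$, each of the events
\begin{equation}\label{eq:events}
\begin{gathered}
|\xi_0|\le c_0,\qquad \min_{\ell\in\cT}\xi_\ell\ge-\log(10M),\\
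\textstyle\sum_\ell w_s(\ell)\xi_\ell\le c_0+\log M
\end{gathered}
\end{equation}
therefore has probability at least $0.9$. Put
\[
\epsilon=\frac1{10(c_0+\log(10M^2))},\qquad \phi(v)=\eta_v-\epsilon\langle\xi,z_v\rangle.
\]
Let $n=\lceil\log_2(10M^2)\rceil$ and $m=n+1$. For large $C$, we have $K\ge64km$ and $K\ge54k\sqrt n/\epsilon$. We claim that, with probability at least $0.9$, every gate with $L<100M$ satisfies
\begin{equation}\label{eq:gain}
\sum_i\lambda_i\big(\max_j\phi(u_j)-\phi(u_i)\big)\ge3/2.
\end{equation}

\emph{Dominant blocks.} Fix such a gate. For each $i$, some $\theta^i$ violates \eqref{eq:double}. The matrix $B_{ij}=\lambda_jf_{u_j}(\theta^i)$ satisfies
\[
B_{ii}>\frac1{4k},\qquad \sum_j|B_{ij}|<4kB_{ii}.
\]
Call an index set $J$ \emph{dominant} if $\sum_{j\in J\setminus\{i\}}|B_{ij}|\le B_{ii}/2$ for all $i\in J$. From any set of at least $32km$ indices, choose $2m$ at random. For each chosen $i$, the expected off-diagonal sum is at most $B_{ii}/4$. By Markov's inequality, at least $m$ chosen indices meet the required bound on average, so the set contains a dominant subset of size $m$. Repeating this gives at least $K/(2m)$ disjoint dominant blocks of size $m$.

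If \eqref{eq:gain} fails, some block $J$ contributes at most $3m/K\le6n/K$ to its left-hand side. Let $j_0$ maximize $\phi(u_j)$ over $J$. The $n$ variables
\[
Y_j=\lambda_j\big(\phi(u_{j_0})-\phi(u_j)\big),\qquad j\in J\setminus\{j_0\},
\]
are then nonnegative and have sum at most $6n/K$. This region has volume at most $(6e/K)^n$.

\emph{A density bound.} Now fix $J$ and $j_0$. The characteristic function of $Y$ has modulus $\exp(-\frac\pi2\epsilon\|x\|_*)$, where
\[
\|x\|_*=\Big\|\sum_{j\in J\setminus\{j_0\}}x_j\lambda_j(z_{u_j}-z_{u_{j_0}})\Big\|_1.
\]
Extend $x$ to $J$ so that $\sum_{j\in J}x_j\lambda_j=0$, and let $i\in J$ maximize $|x_i|$. Pairing with the vector $(\theta^i,-1)$ gives
\[
\|x\|_*\ge\Big|\sum_{j\in J}B_{ij}x_j\Big|\ge\frac{\|x\|_\infty}{8k}.
\]
The unit ball $U$ of $\|\cdot\|_*$ thus lies in $[-8k,8k]^n$. By Hadamard's inequality, every ellipsoid in $U$ has volume at most $(8k)^n\kappa_n$, where $\kappa_n$ is the volume of the Euclidean unit ball.

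The \emph{volume ratio} of a normed space compares the volume of its unit ball with that of the largest inscribed ellipsoid. Ball \cite{ball} proved that $\ell_1^n$ has the largest volume ratio among the $n$-dimensional subspaces of $L_1$. Hence
\[
\operatorname{vol}U\le\frac{2^n/n!}{n^{-n/2}\kappa_n}(8k)^n\kappa_n=\frac{(16k\sqrt n)^n}{n!}.
\]
By Fourier inversion, the density of $Y$ is at most
\[
(2\pi)^{-n}\,n!\Big(\frac2{\pi\epsilon}\Big)^n\operatorname{vol}U\le\Big(\frac{16k\sqrt n}{\pi^2\epsilon}\Big)^n.
\]
The region above therefore has probability at most $(27k\sqrt n/(\epsilon K))^n\le2^{-n}$. There are at most $M^2$ choices of the gate and of $j_0$, and these determine $J$. This proves the claim.

\emph{Conclusion.} Fix $\xi$ for which \eqref{eq:events} and the claim hold. At every gate,
\[
\phi(v)=\frac1L\sum_i\lambda_i\phi(u_i)+\frac{1-\epsilon\xi_0}L,\qquad |\epsilon\xi_0|\le\tfrac12.
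\]
Thus $\phi(v)\le\max_j\phi(u_j)+3/(200M)$, by \eqref{eq:gain} if $L<100M$ and directly otherwise. Following maximizing children from $s$ gives
\[
\eta_s/2-\epsilon(c_0+\log M)\le\phi(s)\le\epsilon\log(10M)+0.015.
\]
Hence $\eta_s\le0.23$, and Lemma~\ref{lem:frame} completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:H}}\label{app:H}
We use the following consequence of the PCP theorem \cite{almss} and parallel repetition \cite{raz}. There are a constant $\gamma<1$ and a polynomial-time map from 3-SAT instances to 3-CNF formulas $\varphi$ with two properties. Satisfiable instances give satisfiable formulas. Unsatisfiable instances give formulas for which the following game has value at most $\gamma^n$ for every $n$. One prover receives $n$ independent random clauses and must satisfy each of them. The other receives one random variable from each clause and must assign it a value. The provers win if all their answers are consistent.

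Choose $n=O(\log K)$ with $\gamma^n<K^{-2}$. Call an assignment to a set of variables \emph{legal} if it satisfies every clause of $\varphi$ whose variables all lie in that set.

\emph{States.} A \emph{small tree} is a binary decision tree on the variables of $\varphi$ with at most $K$ leaves, each labeled $+1$ or $-1$. Let $Y$ be a set of at most $3n$ variables, $A$ a set of at most $K$ assignments to $Y$, and $\sigma,\sigma'$ small trees. The tree $\tau(Y,A,\sigma,\sigma')$ queries all of $Y$ in a fixed order. It then runs $\sigma$ if the outcome is in $A$ and $\sigma'$ otherwise. Repeated queries are allowed. Small trees are themselves of this form, with $Y=\emptyset$.

A \emph{state} is a pair $(\tau,Z)$, where $\tau$ is such a tree and $Z$ is a nonempty set of its leaves. We require that either $|Z|\le K$, or deleting the $K$ leftmost elements of $Z$ leaves a final segment of the leaves of $\tau$. The state is \emph{full} if $Z$ contains all leaves. Its \emph{value} at an assignment $x$ is $\tau(x)$ if $x$ reaches $Z$, and zero otherwise.

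There are $N^{O(K)}$ choices of $(Y,\sigma,\sigma')$. Since $\tau$ has at most $2^{3n}K=K^{O(1)}$ leaves, there are $K^{O(K)}$ choices of $(A,Z)$. The number of states is thus $(NK)^{O(K)}$.

\emph{Rules.} A rule consists of a state and a list of $K+1$ successors. There are two kinds.
\begin{itemize}
\item \emph{Elimination.} If $|Z|>K$, the successors of $(\tau,Z)$ are the states $(\tau,Z\setminus\{z\})$, where $z$ ranges over the $K+1$ leftmost elements of $Z$.
\item \emph{Extension.} The successors of $(\tau,Z)$ are $K+1$ copies of another state that is full, with tree $\tau'$. This rule is present if $\tau'(x)=\tau(x)$ for every legal assignment $x$ to the variables of the two trees that reaches $Z$.
\end{itemize}
The two trees involve $O(K)$ variables, so all rules can be listed in time $(NK)^{O(K)}$.

\emph{The graph.} Create one clique for each state. For each rule, reserve $K+1$ nodes, called \emph{heads}, in the clique of its state. Join each head to $K+1$ new nodes, called \emph{ports}, one in the clique of each listed successor. No node is used twice. Pad every clique to at least $2K+1$ nodes. The graph has $M=(NK)^{O(K)}$ nodes.

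\emph{Satisfiable instances.} Let $x$ satisfy $\varphi$, and let $S_+$ and $S_-$ be the unions of the cliques whose states have value $+1$ and $-1$ at $x$. Constant trees show that both sets are nonempty. If a state has nonzero value, then in each of its rules at most one successor has a different value. Each head in $S_+$ or $S_-$ therefore has at most one neighbor outside its set. Every other node has at most one neighbor outside its clique. Hence $r(\cG)\le1$.

\emph{Unsatisfiable instances.} Suppose that $S_1$ and $S_2$ are disjoint $K$-closed sets. Say that $S_i$ \emph{holds} a state if it meets the clique of that state. It then misses at most $K$ nodes of the clique. This has two consequences. First, no state is held by both sets. Second, for every rule of a held state, $S_i$ contains a head and one of its ports, so it holds a successor.

Each $S_i$ holds some state. By repeated elimination, it holds a state $(\tau,Z)$ with $|Z|\le K$. Keep only the paths of $\tau$ that lead to $Z$, and contract the nodes with one child. The result is a small tree $\sigma_i$ that agrees with $\tau$ on all assignments reaching $Z$. By extension, $S_i$ holds the full state of $\sigma_i$.

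For every set $Y$ of at most $3n$ variables, a further extension shows that $S_i$ holds the full state of $\tau(Y,\emptyset,\sigma_i,\sigma_i)$. By elimination, it holds a state $p_i(Y)$ on this tree with at most $K$ leaves. Let $A_i(Y)$ be the set of assignments to $Y$ on the paths to those leaves. Then $1\le|A_i(Y)|\le K$.

Consider any pair of questions in the game. Let $W$ be the set of variables in the clauses, and $U\subseteq W$ the set of selected variables. We claim that some legal element of $A_2(W)$ restricts to an element of $A_1(U)$. Suppose otherwise, and let
\[
\tau'=\tau(U,A_1(U),\sigma_1,\sigma_2).
\]
An assignment that reaches the leaves of $p_1(U)$ has its restriction to $U$ in $A_1(U)$, so $\tau'$ agrees with $\sigma_1$ on it. A legal assignment that reaches the leaves of $p_2(W)$ has its restriction to $U$ outside $A_1(U)$, so $\tau'$ agrees with $\sigma_2$ on it. By extension, both $S_1$ and $S_2$ hold the full state of $\tau'$. This contradiction proves the claim.

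The provers can now answer with uniformly random elements of $A_2(W)$ and $A_1(U)$. They win with probability at least $K^{-2}>\gamma^n$, which is impossible. Hence $r(\cG)>K$.

\emph{Consequences.} An algorithm with ratio at most $K$ distinguishes the two cases. Constant $K$ gives (i).

For (ii), take $K=\lceil(\log N)^{2/\epsilon}\rceil$. Then $\log M=O(K^{1+\epsilon/2})$, so $(\log M)^{1-\epsilon}=o(K)$. The reduction and the algorithm together run in time quasi-polynomial in $N$.

For (iii), take $K=\lceil N^\delta\rceil$ for a fixed $\delta>0$. Then $\log M=O(K\log K)$, so a ratio $o(\log M/\log\log M)$ is $o(K)$. An algorithm with running time $\exp((\log M)^c)$, $c\ge1$, would decide 3-SAT in time $\exp(O(N^{2c\delta}))$, and $\delta$ is arbitrary. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{bridge} C.~Fang, Z.~Yang, and W.~U. Bajwa, ``BRIDGE: Byzantine-resilient decentralized gradient descent,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~8, 2022; arXiv:1908.08098.

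\bibitem{byrdie} Z.~Yang and W.~U. Bajwa, ``ByRDiE: Byzantine-resilient distributed coordinate descent for decentralized learning,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~5, no.~4, pp.~611--627, 2019.

\bibitem{suvaidya} L.~Su and N.~H. Vaidya, ``Fault-tolerant multi-agent optimization: Optimal iterative distributed algorithms,'' in \emph{Proc. ACM PODC}, 2016, pp.~425--434.

\bibitem{sundaram} S.~Sundaram and B.~Gharesifard, ``Distributed optimization under adversarial nodes,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~3, pp.~1063--1076, 2019.

\bibitem{vtl} N.~H. Vaidya, L.~Tseng, and G.~Liang, ``Iterative approximate Byzantine consensus in arbitrary directed graphs,'' in \emph{Proc. ACM PODC}, 2012, pp.~365--374.

\bibitem{leblanc} H.~J. LeBlanc, H.~Zhang, X.~Koutsoukos, and S.~Sundaram, ``Resilient asymptotic consensus in robust networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, no.~4, pp.~766--781, 2013.

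\bibitem{zfs} H.~Zhang, E.~Fata, and S.~Sundaram, ``A notion of robustness in complex networks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~2, no.~3, pp.~310--320, 2015; see also arXiv:1203.6119.

\bibitem{lk} H.~J. LeBlanc and X.~Koutsoukos, ``Algorithms for determining network robustness,'' in \emph{Proc. ACM HiCoNS}, 2013, pp.~57--64.

\bibitem{up} J.~Usevitch and D.~Panagou, ``Determining $r$- and $(r,s)$-robustness of digraphs using mixed integer linear programming,'' \emph{Automatica}, vol.~111, 108586, 2020.

\bibitem{yi} Y.~Yi, Y.~Wang, X.~He, S.~Patterson, and K.~H. Johansson, ``A sample-based algorithm for approximately testing $r$-robustness of a digraph,'' arXiv:2207.12110, 2022.

\bibitem{novikoff} A.~B.~J. Novikoff, ``On convergence proofs on perceptrons,'' in \emph{Proc. Symp. Mathematical Theory of Automata}, 1962.

\bibitem{vaidya} N.~H. Vaidya, ``Iterative Byzantine vector consensus in incomplete graphs,'' in \emph{Proc. ICDCN}, 2014, pp.~14--28.

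\bibitem{forster} J.~Forster, ``A linear lower bound on the unbounded error probabilistic communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol.~65, no.~4, 2002.

\bibitem{dv} J.~Dunagan and S.~Vempala, ``Optimal outlier removal in high-dimensional spaces,'' \emph{J. Comput. Syst. Sci.}, vol.~68, no.~2, 2004.

\bibitem{lasserre} J.~B. Lasserre, ``Global optimization with polynomials and the problem of moments,'' \emph{SIAM J. Optim.}, vol.~11, no.~3, 2001.

\bibitem{npa} M.~Navascu\'es, S.~Pironio, and A.~Ac\'in, ``A convergent hierarchy of semidefinite programs characterizing the set of quantum correlations,'' \emph{New J. Phys.}, vol.~10, 2008.

\bibitem{cc} P.~Clifford and I.~Cosma, ``A simple sketching algorithm for entropy estimation over streaming data,'' in \emph{Proc. AISTATS}, 2013.

\bibitem{kp} A.~Kozachinskiy and V.~Podolskii, ``Multiparty Karchmer--Wigderson games and threshold circuits,'' in \emph{Proc. Computational Complexity Conf.}, 2020.

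\bibitem{zinkevich} M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.

\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{st} G.~Samorodnitsky and M.~S. Taqqu, \emph{Stable Non-Gaussian Random Processes}. Chapman \& Hall, 1994.

\bibitem{ball} K.~Ball, ``Volume ratios and a reverse isoperimetric inequality,'' \emph{J. London Math. Soc.}, vol.~44, no.~2, pp.~351--359, 1991.

\bibitem{almss} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{J. ACM}, vol.~45, no.~3, pp.~501--555, 1998.

\bibitem{raz} R.~Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.}, vol.~27, no.~3, pp.~763--803, 1998.
\end{thebibliography}

\end{document}
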